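# Hyperparameter-Free Generalized Linear Contextual Bandits: Optimal Regret without Knowing the Link

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for generalized linear bandits must be given a link function, a noise level, a norm bound and an exploration rate. We ask which of these inputs are needed for optimal regret. First, the link is not needed. For arbitrary arm sets in $\mathbb R^d$ and an unknown increasing link whose slopes differ by a factor of at most $\kappa$, we obtain regret $O(\kappa d\sqrt T\log T)$, even if an adversary changes the link in every round. A lower bound of $\Omega(\kappa d\sqrt T)$ holds already for a fixed and known link. Second, our algorithm has one hyperparameter $\alpha$, and its regret is $\tilde O((\alpha+\kappa^2/\alpha)d\sqrt T)$ for all $\kappa$ at once. No online tuning method can improve this trade-off by more than logarithmic factors. Third, for a fixed smooth link, $\alpha$ can be removed as well. An algorithm given only $d$ and $T$ has regret $\tilde O\big(d\sqrt{\sum_t\sigma_{t,*}^2}\big)$ plus a term independent of $T$, where $\sigma_{t,*}^2$ is the reward variance of the best arm. This matches the leading term of the best algorithms that know the model. The results concern regret only: our algorithms are not computationally efficient.

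## 1 Introduction

In a contextual bandit, a player repeatedly receives a set of arms described by feature vectors, pulls one, and observes its reward. The generalized linear bandit (GLB) of Filippi et al. (2010) models the mean reward of an arm $x$ as $\mu(x^\top\theta^*)$, where $\theta^*$ is unknown and the link $\mu$ is increasing. Classical algorithms have regret $\tilde O(\kappa d\sqrt T)$, where $\kappa$ is the ratio of the largest to the smallest slope of $\mu$ (Filippi et al., 2010; Li et al., 2017). For smooth links, later work moved $\kappa$ into a lower-order term (Faury et al., 2020; Abeille et al., 2021; Lee et al., 2024).

These guarantees require a correct configuration. The estimator is built from the link, and the exploration rate depends on the link, the noise level and $\|\theta^*\|$. A user rarely knows any of them.

Kang et al. (2024) proposed to learn the configuration online. Their Continuous Dynamic Tuning (CDT) framework runs a Lipschitz bandit over a box of $p$ hyperparameters and has regret $\tilde O(T^{(p+2)/(p+3)})$. It assumes that the link is known, that the box contains the theoretical values, and that performance is a piecewise stationary Lipschitz function of the hyperparameters. They leave open both lower bounds and the broader problem of model selection over a continuum of candidates.

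We solve this model selection problem for an infinite-dimensional candidate set, namely all increasing links with bounded slope ratio. The obvious approach is to estimate the link. However, learning a Lipschitz function costs cumulative squared error of order $T^{1/3}$, which the standard reductions turn into regret $T^{2/3}$.

Our main algorithm never estimates the link. It rests on two observations. Comparing two arms with nearly equal predicted rewards tests the direction of $\theta^*$ whatever the link is. Also, the reward functions compatible with one direction form a convex set and share a best arm, so they can be treated as a single hypothesis.

Our contributions are the following.

1) We give an algorithm with regret $O(\kappa d\sqrt T\log T)$ for unknown, adversarially changing links and arbitrary arm sets (Theorem 4.2). To our knowledge, no bound of the form $\mathrm{poly}(d,\kappa)\sqrt T$ was known for general arm sets, even for a fixed unknown link.

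2) We show that this rate is optimal in $\kappa$, $d$ and $T$, and we determine the price of not knowing $\kappa$, both up to logarithmic factors (Theorem 4.3).

3) For smooth models we give an algorithm with no hyperparameters whose leading regret term is optimal up to logarithmic factors (Theorem 4.5).

**Notations:** $\mathbb B^d$ is the Euclidean unit ball. For a distribution $p$ on a finite set, $\langle f,g\rangle_p=\sum_xp(x)f(x)g(x)$ and $\|f\|_p^2=\langle f,f\rangle_p$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. $\tilde O$ hides logarithmic factors.

## 2 Related Work

Online tuning over finitely many hyperparameter values was studied by Bouneffouf and Claeys (2020) and Ding et al. (2022). General methods for combining bandit algorithms (Agarwal et al., 2017; Dann et al., 2024) pay polynomially in the number of candidates, and a fine cover of the set of links is exponentially large. Poorly chosen exploration rates are known to harm specific algorithms (Hamidi and Bayati, 2020; Wang and Zhang, 2026; Xu, 2026). Our lower bound applies to all algorithms. It has the form of the Pareto frontiers of Lattimore (2015) and Marinov and Zimmert (2021), and borrows their device of a safe, uninformative arm.

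Unknown links have been treated under restrictions on the arms or on the link:

- Kang et al. (2025) obtain $\sqrt T$ regret for an increasing link when the arms are drawn independently from a known density.
- With $K$ arms per round, EXP4 (Auer et al., 2002) over a net of directions gives $\tilde O(\sqrt{KdT})$, which is vacuous for large $K$.
- Krishnamurthy et al. (2018) obtain $\tilde O(d\sqrt T)$ for links $z\mapsto a_t+z$ with adversarial offsets $a_t$.
- Rajaraman et al. (2024) study nonlinear links on the unit ball.
- Closest to Theorem 4.2, Lattimore (2021) proves $\tilde O(d\sqrt T)$ regret for losses $g_t(x^\top\theta^*)$ with adversarial convex $g_t$ on a fixed convex set.

We take from Lattimore's work the idea of exploring along level sets of a reference function. We need no convexity of the link or of the arm sets, and the arm sets may change.

We also use several general tools. Lemma A.2 is a bound on a decision-estimation coefficient (Foster et al., 2021). It combines optimal design with inverse-gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020; Foster et al., 2020). Choosing the sampling distribution and the update together follows exploration by optimization (Lattimore and György, 2021; Xu and Zeevi, 2023). Liu et al. (2025) and Chen and Rakhlin (2025) developed the principle that a convex set of models can be charged as one hypothesis. The main new ingredient is Lemma 4.1, which makes this principle yield the optimal rate for GLBs.

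## 3 Preliminaries

Fix a horizon $T\ge3$ and an unknown $\theta^*\in\mathbb B^d$. In round $t$ the environment chooses a finite nonempty arm set $\mathcal X_t\subseteq\mathbb B^d$, a link $\mu_t:\mathbb R\to\mathbb R$, and a noise distribution for each arm. These choices may depend on the past. Let $\mathcal F_t$ be the $\sigma$-field generated by the past and these choices.

The player sees only $\mathcal X_t$. It draws an arm $x_t\in\mathcal X_t$ and observes
$$y_t=f_t(x_t)+\epsilon_t,\qquad f_t(x)=\mu_t(x^\top\theta^*).$$
With $x_{t,*}$ a maximizer of $f_t$ on $\mathcal X_t$, the regret is
$$R(T)=\mathbb E\sum_{t=1}^T\big(f_t(x_{t,*})-f_t(x_t)\big).$$

**Definition 3.1.** Let $\kappa\ge1$. Round $t$ is *$\kappa$-regular* if:

- $f_t$ maps $\mathcal X_t$ into $[0,1]$;
- given $\mathcal F_t$, the noise of each arm has mean zero and variance at most one;
- for some $s\in[0,T^2]$,
$$\frac s\kappa(z-z')\le\mu_t(z)-\mu_t(z')\le s(z-z')\qquad\text{for all }z\ge z'.$$

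A *$\kappa$-instance* is an environment in which every round is $\kappa$-regular.

The slope condition only matters on the interval spanned by the current scores $x^\top\theta^*$, since the link can be extended linearly outside it. The scale $s$ may change between rounds. An unknown norm of $\theta^*$ is absorbed into the link, and the cap $s\le T^2$ is used only for discretization. The number of arms is unrestricted. An infinite arm set can be replaced by a $T^{-3}$-net of itself, which adds at most one to the regret.

For a function $f$ and a distribution $p$ on a finite set $\mathcal X$, write
$$\mathrm{Reg}(f,p)=\max_{x\in\mathcal X}f(x)-\sum_xp(x)f(x).$$
For $\theta\in\mathbb R^d$ and $k\ge1$, let $\mathcal C(\mathcal X;\theta,k)$ be the set of $f\in[0,1]^{\mathcal X}$ for which some $s\ge0$ satisfies
$$\frac sk(x-x')^\top\theta\le f(x)-f(x')\le s\,(x-x')^\top\theta\qquad\text{whenever }(x-x')^\top\theta\ge0.\tag{1}$$

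This set is bounded, contains the constants in $[0,1]$, and is a projection of a polyhedron in $(f,s)$. It is therefore a nonempty polytope. All its members are maximized at any arm maximizing $x^\top\theta$. Hence **$f\mapsto\mathrm{Reg}(f,p)$ is linear on $\mathcal C(\mathcal X;\theta,k)$.**

## 4 Main Results

We first present the algorithm for unknown links. We then prove that its dependence on its one hyperparameter cannot be improved, and finally remove that hyperparameter for smooth models.

### 4.1 The Level-Set Exploration Algorithm

In a linear bandit, optimal design bounds the largest prediction error by $\sqrt d$ times the root mean squared error on sampled arms. The next lemma gives a substitute when the link is unknown. The prediction $b$ is an arbitrary function.

**Lemma 4.1 (Level-set design).** *Let $\mathcal X\subset\mathbb R^d$ be finite, let $k\ge1$, and let $b:\mathcal X\to\mathbb R$ take values in an interval of length $w>0$. There is a distribution $q$ on $\mathcal X$ such that, for every $\theta$ and every $f\in\mathcal C(\mathcal X;\theta,k)$,*
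$$\max_{x\in\mathcal X}|f(x)-b(x)|\le\frac w4+8k\sqrt d\,\|f-b\|_q.$$

We apply the lemma to the arms whose predicted gap is at most $w$. The term $w/4$ is then harmless, because it cannot make an arm with predicted gap $w/2$ optimal.

Let $J=2+\lceil\log_2T\rceil$, and let $\Theta$ be a $T^{-4}$-net of $\mathbb B^d$ with at most $(3T^4)^d$ points. Given $\alpha\ge1$, define
$$k_i=2^i\alpha,\qquad\omega_i=\frac1{(i+1)(i+2)},\qquad H=\Theta\times\{0,\dots,J-1\}.$$
A hypothesis $h=(\theta,i)\in H$ specifies a direction and a slope ratio, but no link. In round $t$ the algorithm receives an exploration budget $\gamma_t$ and uses
$$\mathcal C_{t,h}=\mathcal C(\mathcal X_t;\theta,k_i),\qquad\eta_{t,h}=\frac{\omega_i\gamma_t}{130\,k_i^2\,dJ},$$
$$\Phi_{t,h}(f;p,b)=\frac12\|f-b\|_p^2-\eta_{t,h}\big(\mathrm{Reg}(f,p)-2\gamma_t\big).$$

---

**Algorithm 1: Level-Set Exploration**

**Input:** horizon $T$, exploration rate $\alpha\ge1$, and budgets $\gamma_t\in[1/T,T]$, which may be chosen online.

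Set $W_1(h)=1/|H|$ for all $h$. For $t=1,\dots,T$:

1. **(Design)** Observe $\mathcal X_t$. Find a distribution $p_t$ on $\mathcal X_t$ and functions $g_{t,h}\in\mathcal C_{t,h}$ such that, with $b_t=\sum_hW_t(h)g_{t,h}\big/\sum_hW_t(h)$,
$$\Phi_{t,h}(g_{t,h};p_t,b_t)=\min_{f\in\mathcal C_{t,h}}\Phi_{t,h}(f;p_t,b_t)\ge0\qquad\text{for all }h.\tag{2}$$
2. **(Selection)** Pull $x_t\sim p_t$ and observe $y_t$.
3. **(Update)** For each $h$, put $v=(g_{t,h}(x_t)-b_t(x_t))/12$ and $u=v\,(y_t-b_t(x_t))$, and set
$$W_{t+1}(h)=W_t(h)\,(1+u+u^2)\exp(-3v^2).$$

---

Lemma A.3 shows that (2) always has a solution, and we fix a measurable choice. Each hypothesis is represented by its least favorable reward function, one that is close to the prediction $b_t$ and yet causes large regret. By convexity, an update that works against this function works against every link. The factor $1+u+u^2$ is in the spirit of Catoni (2012) and requires only a variance bound.

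**Theorem 4.2.** *Run Algorithm 1 with $\alpha\ge1$ and $\gamma_t=\min\{1,\alpha d\log T/\sqrt T\}$. For every $\kappa\ge1$ and every $\kappa$-instance,*
$$R(T)\le C\left(\alpha+\frac{\kappa^2}{\alpha}\log^2\Big(2+\frac\kappa\alpha\Big)\right)d\sqrt T\log T.$$
*In particular, $\alpha=\kappa$ gives $R(T)\le C\kappa d\sqrt T\log T$.*

The proof is in Appendix A. The bound does not depend on the number of arms or on how often the link changes, and the algorithm never restarts. The case $\kappa=1$ already covers rewards $a_t+s_t\,x^\top\theta^*$ with adversarial offsets $a_t$ and gains $s_t\ge0$.

Monotonicity cannot be dropped. Without it, the case $d=1$ contains Lipschitz bandits, whose minimax regret has exponent $2/3$ (Kleinberg, 2004).

### 4.2 The Price of Tuning the Exploration Rate

It is natural to hope that a tuning layer placed over Algorithm 1 could find $\alpha\approx\kappa$ online. Part (b) of the next theorem rules this out.

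**Theorem 4.3.** *Let $\kappa\ge20$ and $d\ge C\log T$. Both statements below hold with a fixed arm set, links that do not change over time, and standard Gaussian noise.*

*(a) There is a link such that every algorithm, even one that knows this link, has*
$$R(T)\ge c\min\{T,\kappa d\sqrt T\}$$
*on some $\kappa$-instance with this link.*

*(b) If an algorithm has regret at most $\alpha d\sqrt T$ on all $1$-instances, then on some $\kappa$-instance it has*
$$R(T)\ge c\min\Big\{T,\frac{\kappa^2}\alpha d\sqrt T\Big\}.$$

The proof is in Appendix B. For $\kappa<20$, the rate in (a) is the usual lower bound for linear bandits (Lattimore and Szepesvári, 2020, Chapter 24).

By part (a), knowing the link improves the minimax regret by at most a logarithmic factor. By part (b), the whole curve $\alpha+\kappa^2/\alpha$ in Theorem 4.2 is optimal up to logarithmic factors.

### 4.3 A Hyperparameter-Free Framework for Smooth Models

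The hard link in Theorem 4.3 has a corner and depends on $T$. Links used in practice are fixed and smooth, and for them no tuning is needed.

**Definition 4.4.** Let $M\ge1$. An environment is *$M$-smooth* if:

- it uses one link $\mu:[-1,1]\to[0,1]$ in all rounds, with $1/M\le\mu'\le M$ and $|\mu''|\le M$;
- given $\mathcal F_t$ and $x_t$, the noise has mean zero and $\mathbb E\exp(|\epsilon_t|/M)\le2$;
- its conditional variance is $V(\mu(x_t^\top\theta^*))$, where $V$ is $M$-Lipschitz and at least $1/M$ on the range of $\mu$.

This includes linear, logistic, probit and Poisson models with means in $[0,1]$. The arm sets may still be chosen adaptively, and $\mu$, $V$ and $M$ are all unknown.

The framework has two layers. The top layer learns the reward function to a coarse accuracy and discards clearly bad arms. On the remaining arms the slope ratio is at most $2$, so the bottom layer can run Algorithm 1 with $\alpha=2$. Similar localization is used for known links (Sawarni et al., 2024), and the top layer follows the query rule of KWIK learning (Li et al., 2008).

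Set
$$m=T^{1/200},\qquad r=m^{-4},\qquad N=\lceil m^{90}\rceil,\qquad N'=\lceil m^{18}\rceil,\qquad\beta=m^{63}.$$
Let $\mathcal G$ be the class of functions $x\mapsto\nu(x^\top\theta)$ on $\mathbb B^d$, where $\theta\in\mathbb B^d$ and $\nu:[-1,1]\to[0,1]$ has all difference quotients in $[1/m,m]$.

---

**Algorithm 2: Hyperparameter-Free GLB**

**Input:** $d$ and $T$.

Start one copy of Algorithm 1 with horizon $T$ and $\alpha=2$. For $t=1,\dots,T$:

1. Let $\mathcal G_t$ be the set of $g\in\mathcal G$ whose total squared loss on earlier query rounds is within $\beta$ of the minimum over $\mathcal G$.
2. **(Query)** If fewer than $N$ queries have been made and two members of $\mathcal G_t$ differ by more than $r$ at some $x\in\mathcal X_t$, pull $x$ and end the round.
3. **(Removal)** Pick $\hat f_t\in\mathcal G_t$. Put $c_t=\max_{\mathcal X_t}\hat f_t$ and $\mathcal X_t'=\{x\in\mathcal X_t:\hat f_t(x)\ge c_t-2r\}$. Assign the round to cell $\lfloor c_t/r\rfloor$.
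4. **(Calibration)** If this cell holds fewer than $N'$ records, pull any arm of $\mathcal X_t'$, record $\min\{(y_t-c_t)^2,m^6\}$ in the cell, and end the round.
5. **(Bottom layer)** Let $\sigma_t^2$ be twice the average record of the cell. Let $S_t$ be the sum of $\sigma_s^2$ over the rounds $s\le t$ that reach this step. Run one round of Algorithm 1 with
$$\text{arm set }\mathcal X_t',\qquad\text{budget }\gamma_t=\sigma_td\sqrt{\frac{\log T}{S_t}},\qquad\text{reward }\frac{y_t-c_t+3r}{\sigma_t}.$$

If a step is undefined, or a budget falls outside $[1/T,T]$, play arbitrarily from then on.

---

**Theorem 4.5.** *In every $M$-smooth environment, Algorithm 2 satisfies*
$$R(T)\le Cd\log^{3/2}T\,\sqrt{\mathbb E\sum_{t=1}^T\sigma_{t,*}^2}+(2dM)^C,\qquad\sigma_{t,*}^2=V\big(\mu(x_{t,*}^\top\theta^*)\big).$$

The proof is in Appendix C. For a linear model with noise variance $\sigma^2$, the leading term is $\tilde O(\sigma d\sqrt T)$. For a logistic model, it is the instance-dependent rate that Abeille et al. (2021) proved optimal when the link is known. A single algorithm attains both without being told which model it faces.

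## 5 Conclusion

Optimal regret in generalized linear bandits does not require knowledge of the link. For general links with normalized rewards, one scalar remains to be chosen, and Theorems 4.2 and 4.3 give the cost of choosing it wrongly. For a fixed smooth model, the optimal leading term is attainable with nothing to tune.

**Limitations and future works:** Algorithm 1 stores $T^{O(d)}$ weights and solves a fixed-point problem in each round, and we report no experiments. Whether the same rates can be attained in polynomial time is open. The exponent in the additive term of Theorem 4.5 is large and has not been optimized. The lower bounds assume $d\ge C\log T$.

## Appendix A: Proof of Theorem 4.2

### A.1 Useful Lemmas

**Lemma A.1 (Kiefer and Wolfowitz, 1960).** *For any finite set $\mathcal X$ and any $\phi:\mathcal X\to\mathbb R^d$, there is a distribution $\pi$ on $\mathcal X$ such that $|\phi(x)^\top\theta|\le\sqrt d\,\|\phi^\top\theta\|_\pi$ for all $x\in\mathcal X$ and $\theta\in\mathbb R^d$.*

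This is the equivalence theorem applied in the span of the vectors $\phi(x)$, followed by the Cauchy–Schwarz inequality.

**Proof of Lemma 4.1.** Cut the interval containing the values of $b$ into $B=\lceil8k\sqrt d\rceil\le9k\sqrt d$ pieces of length $\rho=w/B$. Group the arms according to the piece containing $b(x)$, and choose one anchor in each nonempty group. Let $a(x)$ be the anchor of the group of $x$, so that $|b(x)-b(a(x))|\le\rho$.

Apply Lemma A.1 to $\phi(x)=x-a(x)$ to obtain $\pi$. Let $q$ be the average of three distributions: $\pi$, the image of $\pi$ under $a$, and the uniform distribution on the anchors.

Take $f\in\mathcal C(\mathcal X;\theta,k)$ with scale $s$, and put $e=f-b$. Using both sides of (1), for every $x$,
$$|f(x)-f(a(x))|\le s|\phi(x)^\top\theta|\le s\sqrt d\,\|\phi^\top\theta\|_\pi\le k\sqrt d\,\|f-f\circ a\|_\pi.$$
Since $\|e\|_\pi^2+\|e\circ a\|_\pi^2\le3\|e\|_q^2$,
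$$\|f-f\circ a\|_\pi\le\rho+\|e\|_\pi+\|e\circ a\|_\pi\le\rho+\sqrt6\,\|e\|_q.$$
Each anchor has $q$-mass at least $1/(3B)$, so $|e(a(x))|\le\sqrt{3B}\,\|e\|_q$. Therefore
$$\begin{aligned}|e(x)|&\le|f(x)-f(a(x))|+|e(a(x))|+\rho\\&\le(k\sqrt d+1)\rho+(\sqrt6+\sqrt{27})\,k\sqrt d\,\|e\|_q\\&\le\frac w4+8k\sqrt d\,\|e\|_q.\end{aligned}$$
∎

In the next two lemmas we fix a round and drop the index $t$.

**Lemma A.2.** *For every $b\in[0,1]^{\mathcal X}$ there is a distribution $p$ such that $\Phi_h(f;p,b)\ge0$ for all $h\in H$ and all $f\in\mathcal C_h$.*

*Proof.* Let $\hat x$ maximize $b$, and put $\mathrm{gap}(x)=b(\hat x)-b(x)$. For $0\le j<J$, let
$$\mathcal X^j=\{x:\mathrm{gap}(x)\le2^j\gamma\}.$$
Since $\gamma\ge1/T$, we have $\mathcal X^{J-1}=\mathcal X$.

Let $q_{j,i}$ be the distribution from Lemma 4.1 for the set $\mathcal X^j$, the ratio $k_i$ and the length $2^j\gamma$. Define $p$ by giving weight $2^{-j}\omega_i/J$ to each $q_{j,i}$ and the remaining weight to $\hat x$. This is possible because $\sum_i\omega_i\le1$, so the listed weights sum to at most $2/J\le1$. By construction,
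$$\sum_xp(x)\,\mathrm{gap}(x)\le\gamma.$$

Fix $h=(\theta,i)$ and $f\in\mathcal C_h$. Put $e=f-b$, and let $x^*$ maximize $f$. Then
$$\begin{aligned}\mathrm{Reg}(f,p)&=e(x^*)-\mathrm{gap}(x^*)+\sum_xp(x)\big(\mathrm{gap}(x)-e(x)\big)\\&\le e(x^*)-\mathrm{gap}(x^*)+\frac{3\gamma}2+\frac{\|e\|_p^2}{2\gamma}.\end{aligned}$$

Let $j$ be the smallest index with $x^*\in\mathcal X^j$, and put $w=2^j\gamma$. Then $\mathrm{gap}(x^*)\ge w/2-\gamma/2$, including when $j=0$. Also $\|e\|_{q_{j,i}}^2\le Jw\|e\|_p^2/(\omega_i\gamma)$. Apply Lemma 4.1 to the restriction of $f$ to $\mathcal X^j$, and then the AM–GM inequality:
$$e(x^*)\le\frac w4+8k_i\sqrt{\frac{dJw}{\omega_i\gamma}}\,\|e\|_p\le\frac w2+\frac{64k_i^2dJ}{\omega_i\gamma}\|e\|_p^2.$$
Combining these bounds gives
$$\mathrm{Reg}(f,p)\le2\gamma+\frac{65k_i^2dJ}{\omega_i\gamma}\|e\|_p^2=2\gamma+\frac{\|e\|_p^2}{2\eta_h}.$$
∎

**Lemma A.3.** *Condition (2) has a solution. For any solution, the functions $\psi_h=g_h-b$ satisfy $|\psi_h|\le1$, $\sum_hW(h)\psi_h=0$, and*
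$$\langle\psi_h,f-b\rangle_p-\frac12\|\psi_h\|_p^2\ge\eta_h\big(\mathrm{Reg}(f,p)-2\gamma\big)\qquad\text{for all }f\in\mathcal C_h.\tag{3}$$

*Proof.* Consider the compact convex set of tuples $(p,(g_h)_{h\in H})$ with $p$ a distribution on $\mathcal X$ and $g_h\in\mathcal C_h$. For such a tuple, let $b$ be the $W$-weighted average of the $g_h$. Map the tuple to the set $P(b)\times\prod_hF_h(p,b)$, where
$$P(b)=\{p':\Phi_h(f;p',b)\ge0\text{ for all }h\text{ and all }f\in\mathcal C_h\},\qquad F_h(p,b)=\arg\min_{f\in\mathcal C_h}\Phi_h(f;p,b).$$

The set $P(b)$ is nonempty by Lemma A.2, and it is convex because $\Phi_h$ is affine in the distribution. The set $F_h(p,b)$ is nonempty by compactness. It is convex because $\mathrm{Reg}(\cdot,p)$ is linear on $\mathcal C_h$, which makes $\Phi_h$ convex in $f$ there.

The map has a closed graph, since $\Phi_h$ is jointly continuous. Kakutani's theorem gives a fixed point, and a fixed point solves (2).

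The first two properties of $\psi_h$ follow from the definition of $b$. For the third, first-order optimality of $g_h$ gives
$$\langle\psi_h,f-g_h\rangle_p\ge\eta_h\big(\mathrm{Reg}(f,p)-\mathrm{Reg}(g_h,p)\big).$$
By (2) we also have $\frac12\|\psi_h\|_p^2\ge\eta_h(\mathrm{Reg}(g_h,p)-2\gamma)$. Adding the two inequalities and using $f-g_h=(f-b)-\psi_h$ yields (3). ∎

**Lemma A.4.** *Fix $0\le i<J$. With probability at least $1-2/T$, the following holds for every $n\le T$ such that rounds $1,\dots,n$ are all $k_i$-regular:*
$$\sum_{t=1}^n\gamma_t\,\mathrm{Reg}(f_t,p_t)\le2\sum_{t=1}^n\gamma_t^2+\frac{Ck_i^2d^2\log^2T}{\omega_i}.$$

*Proof.* Whether round $t$ is $k_i$-regular is determined by $\mathcal F_t$. We may therefore stop all processes just before the first round that is not.

*Step 1: the total weight stays small.* Condition on $\mathcal F_t$ and $x_t$, and put $e=f_t(x_t)-b_t(x_t)\in[-1,1]$. For any hypothesis, the quantities in the update satisfy
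$$|v|\le\tfrac1{12},\qquad\mathbb Eu=ve,\qquad\mathbb Eu^2\le2v^2.$$
Since $1+ve\ge11/12$,
$$\mathbb E\big[(1+u+u^2)\exp(-3v^2)\big]\le(1+ve+2v^2)\exp(-3v^2)\le1+ve.$$
By Lemma A.3, the $W_t$-weighted sum of the values $v$ is zero. So $\sum_hW_t(h)$ is a nonnegative supermartingale starting at one. By Ville's inequality, it stays at most $T$ with probability at least $1-1/T$.

*Step 2: growth of one weight.* Let $\theta\in\Theta$ be nearest to $\theta^*$, and take $h=(\theta,i)$. We have $(1+u+u^2)^{-1}\le1-u+u^2$, because the product of the two quadratics is $1+u^2+u^4$. Using $|v|\le1/12$,
$$\mathbb E\left[\frac{W_t(h)}{W_{t+1}(h)}\,\Big|\,\mathcal F_t,x_t\right]\le(1-ve+2v^2)\exp(3v^2)\le1-ve+6v^2.$$
Averaged over $x_t\sim p_t$, the right side equals $1-G_t/12\le\exp(-G_t/12)$, where
$$G_t=\langle\psi_{t,h},f_t-b_t\rangle_{p_t}-\frac12\|\psi_{t,h}\|_{p_t}^2.$$
Thus
$$\frac{W_1(h)}{W_{n+1}(h)}\exp\Big(\frac1{12}\sum_{t\le n}G_t\Big)$$
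is a nonnegative supermartingale starting at one. It also stays at most $T$ with probability at least $1-1/T$. Together with Step 1, this gives
$$\sum_{t\le n}G_t\le12\log(T^2|H|)\le Cd\log T.\tag{4}$$

*Step 3: from $G_t$ to regret.* Put $\delta=T^{-2}$. The link is $T^2$-Lipschitz, so $|\mu_t(x^\top\theta)-f_t(x)|\le\delta$ on $\mathcal X_t$. Hence
$$\tilde f_t(x)=\frac{\mu_t(x^\top\theta)+\delta}{1+2\delta}$$
belongs to $\mathcal C_{t,h}$ and is within $2\delta$ of $f_t$. Apply (3) to $\tilde f_t$ and use $\eta_{t,h}\le T/130$:
$$\begin{aligned}G_t&\ge\eta_{t,h}\big(\mathrm{Reg}(f_t,p_t)-2\gamma_t\big)-2\delta-4\eta_{t,h}\delta\\&\ge\eta_{t,h}\big(\mathrm{Reg}(f_t,p_t)-2\gamma_t\big)-\frac1T.\end{aligned}$$
Substitute this into (4) and multiply by $130k_i^2dJ/\omega_i$. ∎

### A.2 Proof of Theorem 4.2

Put $\gamma=\alpha d\log T/\sqrt T$. If $\gamma>1$ or $\kappa>k_{J-1}$, the claimed bound exceeds $T$ and there is nothing to prove.

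Otherwise, let $i$ be the smallest index with $k_i\ge\kappa$. Then
$$\frac{k_i^2}{\omega_i}\le C\Big(\alpha^2+\kappa^2\log^2\big(2+\kappa/\alpha\big)\Big).$$
We have $R(T)=\mathbb E\sum_t\mathrm{Reg}(f_t,p_t)$, and this sum never exceeds $T$. Lemma A.4 therefore gives
$$R(T)\le2\gamma T+\frac{Ck_i^2d^2\log^2T}{\omega_i\gamma}+2.$$
Substituting the value of $\gamma$ completes the proof. ∎

## Appendix B: Proof of Theorem 4.3

**The instances.** Let $n=d-1$. Choose a finite subset $\mathcal S$ of the unit sphere of $\mathbb R^n$ such that $\max_{z\in\mathcal S}u^\top z\ge0.99\|u\|$ for all $u$. The arm set consists of the *safe* arm $x_0=(1,0)$ and the *risky* arms $(0,z)$, $z\in\mathcal S$.

For $\Delta\in(0,1/20]$, put
$$s=\frac{8\Delta}\kappa,\qquad\varphi(v)=sv+(\kappa-1)s\,(v-\tfrac12)_+.$$
For $u\in\mathbb R^n$, define two reward functions by
$$f_u^0(x_0)=f_u^1(x_0)=\tfrac12+\Delta,\qquad f_u^0(0,z)=\tfrac12+s\,u^\top z,\qquad f_u^1(0,z)=\tfrac12+\varphi(u^\top z).$$
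They agree except on the *cap*, the set of risky arms with $u^\top z>1/2$.

Call $u$ *typical* if $0.9\le\|u\|\le1.1$. For typical $u$, both functions take values in $[0,1]$, and they have the following properties.

- The function $f_u^0$ defines a $1$-instance, with link $v\mapsto\frac12+v$ and $\theta^*=(\Delta,su)$. Each risky pull has regret at least $\Delta-1.1s\ge\Delta/2$.
- The function $f_u^1$ defines a $\kappa$-instance, with link $v\mapsto\frac12+\varphi(2v)$ and $\theta^*=\frac12(\varphi^{-1}(\Delta),u)$. This link does not depend on $u$, and $\|\theta^*\|\le1$ because $\varphi^{-1}(\Delta)\in(\frac12,1)$.
- Under $f_u^1$, the best mean is at least $\frac12+\varphi(0.891)\ge\frac12+3\Delta$. Each pull outside the cap therefore has regret at least $2\Delta$.

**The cap is hard to find.** Draw $u\sim N(0,I_n/n)$ and run the algorithm on $f_u^0$. As $n$ is large, $u$ is typical with probability at least $0.9$.

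Let $N_0=\lfloor n^2/(100s^2)\rfloor$. Let $D$ be the record of arms and rewards up to and including the $N_0$-th risky pull, or up to round $T$ if there are fewer risky pulls. Let $E$ be the event that some arm in $D$ lies in the cap.

Given any history, the posterior of $u$ is Gaussian with covariance at most $I_n/n$. A risky pull thus contributes at most $\frac12\log(1+s^2/n)$ to the mutual information, and a safe pull contributes nothing. By the chain rule,
$$I(u;D)\le\frac{N_0s^2}{2n}\le\frac n{200}.$$

Under the product of the marginal laws of $u$ and $D$, the event $E$ has probability at most $T\exp(-n/8)\le\exp(-n/10)$. Here we used a Gaussian tail bound and $d\ge C\log T$. The data-processing inequality gives $I(u;D)\ge\Pr(E)\,n/10-\log2$, so $\Pr(E)\le1/10$.

**The number of risky pulls.** Let $F$ be the event that there are more than $N_0$ risky pulls.

For part (a), take
$$\Delta=\min\Big\{\frac1{20},\frac{\kappa n}{80\sqrt T}\Big\}.$$
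Then $N_0\ge T$, so $F$ is empty.

For part (b), put $R_0=\alpha d\sqrt T$ and take
$$\Delta=\min\Big\{\frac1{20},\frac{\kappa^2n^2}{128000\,R_0}\Big\}.$$
For typical $u$, the assumed regret bound and Markov's inequality give
$$\Pr(F\mid u)\le\frac{2R_0}{(N_0+1)\Delta}\le\frac{12800\,R_0\Delta}{\kappa^2n^2}\le\frac1{10}.$$

**Conclusion.** In both cases, with probability at least $0.7$, the vector $u$ is typical and neither $E$ nor $F$ occurs. On this event the algorithm never pulls an arm in the cap.

Run the algorithm on $f_u^1$ with the same noise and the same internal randomness. On this event the two runs coincide, and the second has regret at least $2\Delta T$. So for some typical $u$, the expected regret on $f_u^1$ is at least $1.4\,\Delta T$. The two choices of $\Delta$ give (a) and (b). ∎

## Appendix C: Proof of Theorem 4.5

Write $f(x)=\mu(x^\top\theta^*)$. We may assume
$$m\ge\max\{d,M,\log T,C_0\}$$
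for a large absolute constant $C_0$. Otherwise $T\le(2dM)^C$ and the theorem is trivial. Definition 4.4 then holds with $m$ in place of $M$, and in particular $f\in\mathcal G$.

The type of each round is decided before its reward is seen. So the noise along the query rounds, or along the calibration rounds of one cell, is a martingale difference sequence.

### C.1 Additional Lemmas

In the first two lemmas, $(x_j,\epsilon_j)$ denotes the arm and the noise of the $j$-th query.

**Lemma C.1.** *With probability at least $1-2/T$, in every round $f\in\mathcal G_t$, and every $g\in\mathcal G_t$ satisfies $\sum_j(g(x_j)-f(x_j))^2\le2\beta$, where the sum is over earlier queries.*

*Proof.* Expanding the exponential and using $\mathbb E\exp(|\epsilon_j|/m)\le2$ shows that, conditionally on the past and on $x_j$,
$$\mathbb E\exp(\tau\epsilon_j)\le\exp(\tau^2m^2)\qquad\text{for }|\tau|\le1/m.$$
Fix $g\in\mathcal G$, $\tau\in(0,1/m]$ and $\ell>0$. By Ville's inequality, with probability at least $1-2\exp(-\ell)$,
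$$\Big|\sum_{j\le n}(g-f)(x_j)\,\epsilon_j\Big|\le\tau m^2N+\frac\ell\tau\qquad\text{for all }n\le N.$$

Covering the direction and the $m$-Lipschitz link separately gives a sup-norm $\zeta$-net of $\mathcal G$ with logarithmic size at most $C(m/\zeta+d\log(m/\zeta))$. Take $\zeta=\tau=m^{-30}$ and $\ell=Cm^{31}$. With probability at least $1-1/T$, the displayed sums are at most $Cm^{62}$ for all $g$ in the net.

With probability at least $1-1/T$, all noise values are at most $m\log(2T^2)\le3m^2$ in absolute value. Passing from the net to $\mathcal G$ then costs at most $3m^2\zeta N\le6m^{62}$. So the sums are at most $\beta/2$ for all $g\in\mathcal G$.

Let $L$ denote the total squared loss on the earlier queries. For all $g\in\mathcal G$ we obtain
$$L(g)-L(f)\ge\sum_j(g(x_j)-f(x_j))^2-\beta.$$
Thus $L(f)\le\min_{\mathcal G}L+\beta$, which is the first claim. Every $g\in\mathcal G_t$ has $L(g)\le L(f)+\beta$, which gives the second. ∎

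The next lemma is an eluder-type argument (Russo and Van Roy, 2013), carried out inside one level set of $f$. It uses the elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11): if $z_1,\dots,z_n\in\mathbb R^{d+1}$ have $\|z_i\|^2\le2$ and $A_i=I+\sum_{j<i}z_jz_j^\top$, then
$$\sum_{i\le n}\min\{1,z_i^\top A_i^{-1}z_i\}\le2(d+1)\log(1+2n).\tag{5}$$

**Lemma C.2.** *On the event of Lemma C.1, fewer than $N$ queries are made.*

*Proof.* Suppose $N$ queries are made. By the pigeonhole principle, there are $a\in[0,1]$ and $n\ge m^{82}/2$ queries with $|f(x_j)-a|\le m^{-8}$. Relabel these as $x_1,\dots,x_n$ in order of time.

By the query rule and Lemma C.1, for each $i$ there is a function $g_i(x)=\nu_i(x^\top\theta_i)$ in $\mathcal G$ with
$$|g_i(x_i)-f(x_i)|>\frac r2,\qquad\sum_{j<i}(g_i(x_j)-f(x_j))^2\le2\beta.$$

Extend $\nu_i$ to $\mathbb R$ with slope one, so that $|\nu_i^{-1}(a)|\le2$. Put $z_j=(x_j,1)$ and $w_i=(\theta_i,-\nu_i^{-1}(a))$. Then $\|w_i\|^2\le5$, and the slope bounds give
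$$\frac1m|g_i(x_j)-a|\le|w_i^\top z_j|\le m\,|g_i(x_j)-a|.$$
It follows that $|w_i^\top z_i|\ge(r/2-m^{-8})/m\ge m^{-5}/4$, and that
$$w_i^\top A_iw_i\le5+2m^2\big(2\beta+nm^{-16}\big)\le3nm^{-14}.$$

By the Cauchy–Schwarz inequality, $z_i^\top A_i^{-1}z_i\ge m^4/(48n)$ for every $i$. The left side of (5) is then at least $m^4/48$, while the right side is at most $Cm^2$. This is a contradiction when $C_0$ is large. ∎

**Lemma C.3.** *With probability at least $1-3/T$, every round that reaches Step 5 has the following properties.*

1. *$x_{t,*}\in\mathcal X_t'$.*
2. *$V(f(x))\le\sigma_t^2\le3V(f(x))$ for all $x\in\mathcal X_t'$.*
3. *The round passed to Algorithm 1 is $2$-regular, and $\gamma_t\in[1/T,T]$.*

*Proof.* Work on the event of Lemma C.1. By Lemma C.2, the query limit is never reached. So in each round that is not a query, $|\hat f_t-f|\le r$ on $\mathcal X_t$. This gives the first property, and also
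$$c_t-3r\le f(x)\le c_t+r\qquad\text{for all }x\in\mathcal X_t'.\tag{6}$$

For the second property, note that there are at most $2m^4$ cells and that each record lies in $[0,m^6]$. By the Azuma–Hoeffding inequality, with probability at least $1-1/T$, the average record of every full cell is within $m^{-2}$ of the average of the conditional means of its records.

Consider a record made in round $t'$. We have $\mathbb E(y_{t'}-c_{t'})^4\le Cm^4$, so clipping at $m^6$ changes the conditional mean by at most $Cm^{-2}$. Without clipping, the conditional mean is
$$V(f(x_{t'}))+(f(x_{t'})-c_{t'})^2,$$
and the last term is at most $9r^2$ by (6).

If round $t$ lies in the same cell and $x\in\mathcal X_t'$, then (6) gives $|f(x)-f(x_{t'})|\le5r$. The two variances then differ by at most $5rm$. Altogether,
$$\big|\sigma_t^2/2-V(f(x))\big|\le Cm^{-2}\le V(f(x))/2,$$
since $V\ge1/m$. This proves the second property. The tail assumption bounds the noise variance by $2m^2$, so also
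$$1/m\le\sigma_t^2\le6m^2.\tag{7}$$

For the third property, (6) and (7) place the rescaled means in $[0,4r/\sigma_t]\subseteq[0,1]$. The rescaled noise has variance at most one by the second property.

By (6) and $\mu'\ge1/m$, the scores $x^\top\theta^*$ of the arms in $\mathcal X_t'$ span an interval of length at most $4rm$. On this interval $\mu'$ varies by at most $4rm^2\le1/m$, so its maximum is at most twice its minimum. The rescaled link has slope at most $m^{3/2}\le T^2$ there, and we extend it linearly outside. The round is therefore $2$-regular.

Finally, (7) gives
$$\frac1T\le(6m^3T)^{-1/2}\le\gamma_t\le d\sqrt{\log T}\le T.$$
∎

### C.2 Proof of Theorem 4.5

Let $\mathcal T$ be the set of rounds that reach Step 5, and put $\lambda_t=d\sqrt{\log T/S_t}$, so that $\gamma_t=\lambda_t\sigma_t$.

Work on the event of Lemma C.3. For $t\in\mathcal T$, the set $\mathcal X_t'$ contains the best arm, so the regret seen by Algorithm 1 is $\mathrm{Reg}(f_t,p_t)/\sigma_t$. Apply Lemma A.4 with $i=0$ and $k_0=2$ to the rounds in $\mathcal T$. With overall probability at least $1-5/T$,
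$$\sum_{t\in\mathcal T}\lambda_t\,\mathrm{Reg}(f_t,p_t)\le2d^2\log T\sum_{t\in\mathcal T}\frac{\sigma_t^2}{S_t}+Cd^2\log^2T\le Cd^2\log^2T.$$
The last step uses (7), which gives $\sum_{t\in\mathcal T}\sigma_t^2/S_t\le1+\log(6m^3T)$.

By Lemma C.3, $S_t\le3\sum_{s=1}^T\sigma_{s,*}^2$ for all $t\in\mathcal T$. This bounds every $\lambda_t$ from below, and so
$$\sum_{t\in\mathcal T}\mathrm{Reg}(f_t,p_t)\le Cd\log^{3/2}T\,\sqrt{\sum_{t=1}^T\sigma_{t,*}^2}.$$

There are at most $N+2m^4N'\le Cm^{90}$ query and calibration rounds, each with regret at most one. The failure event adds at most $5$ to the expected regret. Both contributions are absorbed by the last display, because
$$\sqrt{\sum_{t=1}^T\sigma_{t,*}^2}\ge\sqrt{T/m}\ge m^{99}.$$
Taking expectations and applying Jensen's inequality completes the proof. ∎
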